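# Coordinate Descent for Convex-Convex Fractional Minimization: A Quadratic Lower Bound for Every Prescribed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional and parametric coordinate descent methods of Yuan minimize a ratio of convex functions by solving non-convex one-dimensional subproblems *globally*. They were analyzed under random coordinate selection but tested in cyclic order. We show that no coordinate sequence fixed in advance can replace random selection.

Let $n$ be the dimension, $\Delta$ the scaled initial error, and $\kappa$ the ratio of the numerator's coordinate smoothness constant to the proximal parameter. Within $n\Delta/\epsilon$ expected iterations, random selection reaches a point where no parametric subproblem can be decreased by more than $\epsilon$. For $n\ge3$, $\kappa\ge3000$ and small $\epsilon/\Delta$, *every* prescribed sequence, periodic or not, needs $\Omega(\min\{\kappa,n\}(n\Delta/\epsilon)^2)$ iterations on some unconstrained instance with a quadratic numerator. In this setting the cyclic order has complexity $\Theta(\kappa(n\Delta/\epsilon)^2)$ when $n\ge6$, so it is optimal among prescribed orders when $n\ge\kappa$. Under a coordinate-wise Polyak–Łojasiewicz condition, the same separation holds for reducing the objective error by a constant factor.

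## 1 Introduction

Ratios of convex functions arise in sparse recovery and component analysis. This paper concerns the convex-convex Fractional Minimization Problem (FMP)

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq\frac{f(x)+h(x)}{g(x)}.\tag{1}$$

We work in the setting of Yuan (2022).

- **(A-i)** $f+h\ge0$ and $g>0$.
- **(A-ii)** $f$ is convex and differentiable, and $f(x+\eta e_i)\le f(x)+\nabla_if(x)\eta+\frac{c_i}{2}\eta^2$ for all $x,\eta,i$.
- **(A-iii)** $h$ is convex and separable. It may encode bound constraints.
- **(A-iv)** $g$ is convex, and $\bar g\triangleq\sup\{g(x):F(x)\le F(x^0)\}$ is finite for the feasible starting point $x^0$.

Yuan proposed Fractional Coordinate Descent (FCD) and Parametric Coordinate Descent (PCD) for (1). Both search an entire coordinate line at each step, so they can jump out of local minima. The complexity theory in that paper assumes random coordinates, whereas its experiments use the cyclic order. We ask how much of the theory can be extended to the cyclic order, or to any other order chosen in advance.

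For smooth problems, passing from random to cyclic selection costs factors that depend on $n$, but it preserves the exponent of the accuracy. Global line search behaves differently. A step of length $\delta$ may decrease the objective by only $O(\delta^2)$ while changing the gain of a long jump by $\Theta(\delta)$. Short steps can therefore close each jump just before its coordinate is selected, while keeping another jump open.

**Contributions.**

**(i)** For $n\ge3$, $\kappa\ge3000$ and small $\epsilon/\Delta$, we prove a lower bound of $\Omega(\min\{\kappa,n\}(n\Delta/\epsilon)^2)$ iterations for FCD and PCD under every prescribed order. It holds with $h=0$ and quadratic $f$, and it follows from a lower bound on objective values. Random selection needs at most $n\Delta/\epsilon$ expected iterations. See Section 5.3.

**(ii)** For $h=0$ and quadratic $f$, we prove that the cyclic order needs $O(\kappa(n\Delta/\epsilon)^2)$ iterations. In the regime of (i), this is tight in all parameters when $n\ge6$, and no prescribed order improves on it when $n\ge\kappa$. See Sections 5.2 and 5.3.

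**(iii)** We show that Yuan's $O(1/\epsilon)$ bound for the step-length residual has no analogue for the cyclic order. Already for $n=2$ with bound constraints, the iteration count is unbounded in terms of the parameters of that bound. See Proposition 5.6.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, and $s_+=\max\{s,0\}$. With $\theta>0$ the proximal parameter, we set

$$c\triangleq\max_ic_i,\qquad\kappa\triangleq\max\{1,c/\theta\},\qquad q(x)\triangleq\bar g\,(F(x)-\inf F),\qquad\Delta\triangleq q(x^0).$$

## 2 Applications

The structural hypotheses in our upper bounds come from the two models in Yuan (2022).

- **Sparse Recovery.** Here $f$ is a least-squares loss, $h$ is an $\ell_1$ penalty with bound constraints, and $g$ is a multiple of the top-$k$ norm. The denominator is Lipschitz, as required in Theorem 5.5(iii).
- **$\ell_p$ Norm Eigenvalue Problem.** Here $f$ is a convex quadratic and $h=0$, as required in Theorem 5.5(i).

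Our hard instances also have a quadratic $f$ and $h=0$. Their denominators are specially constructed and do not come from these models.

## 3 Related Work

**(i) Global coordinate minimization.** Yuan (2022, Proposition 5.12) proves that random selection makes the mean squared coordinate step at most $\epsilon$ within $O(n\bar gF(x^0)/(\theta\epsilon))$ iterations, in expectation. Yuan (2021) treats differences of convex functions similarly. We know of no earlier lower bound for these methods.

**(ii) Cyclic versus random selection.** Sun and Ye (2016) prove a gap of order $n^2$ on convex quadratics, and ask whether every deterministic variant suffers a gap. Xiao, Xiao and Sun (2019) treat two symmetrized orders, and Lee and Wright (2016) study random permutations. These gaps are in the dimension. For smooth non-convex problems with a separable regularizer, Cai et al. (2022) show that cyclic descent retains the $O(1/t)$ rate for the squared gradient and the linear dependence on the inverse Polyak–Łojasiewicz constant. Kamri et al. (2025) give computer-aided evidence that an accelerated scheme slows down under fixed orders. Our result answers the analogue of the question of Sun and Ye for FCD and PCD with prescribed orders, with a gap in the exponent.

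**(iii) Cycling.** Powell (1973) shows that exact cyclic minimization can fail without a proximal term. The factor $\kappa$ in our bounds measures the deterioration as this term vanishes.

**(iv) Techniques.** Interpolating a one-dimensional function through prescribed iterates is standard (Cartis, Gould and Toint, 2010; Gratton and Toint, 2026). Our counting argument uses recency ranks, as in the analysis of caches (Mattson et al., 1970). Definition 5.2 is modeled on the proximal Polyak–Łojasiewicz condition of Karimi, Nutini and Schmidt (2016).

## 4 Coordinate Descent Methods

We recall the methods of Yuan (2022). Define

$$\mathcal J_i(x,\eta)\triangleq f(x)+\nabla_if(x)\eta+\tfrac{c_i+\theta}{2}\eta^2+h(x+\eta e_i).$$

Iteration $t$ selects a coordinate $i_t$ and sets $x^{t+1}=x^t+\bar\eta e_{i_t}$. The step $\bar\eta$ is a global minimizer of one of the following functions, with $x=x^t$ and $i=i_t$.

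▶ **FCD:** $\ \mathcal K_i(x,\eta)\triangleq\mathcal J_i(x,\eta)/g(x+\eta e_i)$.

▶ **PCD:** $\ \mathcal M_i(x,\eta)\triangleq\mathcal J_i(x,\eta)-F(x)\,g(x+\eta e_i)$.

We write $\mathcal P_i(x)$ for the set of minimizers and assume it is nonempty when $F(x)\le F(x^0)$. All results hold for both methods and any tie-breaking.

▶ **Choosing the Coordinate to Update.** The *random* rule draws the $i_t$ independently and uniformly. A *prescribed order* is any sequence $(i_t)$ fixed before the instance is given. It may depend on $n$, $c$, $\theta$, $\Delta$ and the target accuracy. Cyclic sweeps, symmetric sweeps and pseudorandom sequences with a fixed seed are examples.

## 5 Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Technical Preliminaries

**Definition 5.1** (Coordinate-Wise Gap and Residual). Let

$$\gamma_i(x)\triangleq-\inf_\eta\mathcal M_i(x,\eta),\qquad\Gamma(x)\triangleq\max_i\gamma_i(x),\qquad\mathcal R(x)\triangleq\frac1n\sum_i\operatorname{dist}(0,\mathcal P_i(x))^2.$$

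Let $\tau_\epsilon$ be the first $t$ with $\Gamma(x^t)\le\epsilon$.

**Remarks.** **(i)** Since $\mathcal M_i(x,0)=0$, the gap $\Gamma$ is nonnegative. It vanishes exactly at Yuan's coordinate-wise stationary points. **(ii)** The residual $\mathcal R$ is the measure used by Yuan. It can be discontinuous, and we will see that prescribed orders admit no uniform rate for it.

**Definition 5.2** (Coordinate-Wise Dominance). An instance is *$\mu$-dominated* if $\Gamma(x)\ge\mu q(x)$ whenever $F(x)\le F(x^0)$.

**Remarks.** Such an instance may have spurious local minima. However, every coordinate-wise stationary point in its initial sublevel set is a global minimizer.

**Lemma 5.3** (Sufficient Decrease). For any selection rule,

$$q(x^t)-q(x^{t+1})\ge\max\{\gamma_{i_t}(x^t),\ \tfrac\theta2\|x^{t+1}-x^t\|^2\}.$$

### 5.2 Upper Bounds

The random rule is handled by the usual averaging argument (Nesterov, 2012; Yuan, 2022).

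**Proposition 5.4** (Random Rule). We have $\mathbb E[\tau_\epsilon]\le n\Delta/\epsilon$, and the expected first time at which $\mathcal R(x^t)\le\epsilon$ is at most $2\Delta/(\theta\epsilon)$. On a $\mu$-dominated instance, $\mathbb E[q(x^t)]\le(1-\mu/n)^t\Delta$.

**Theorem 5.5** (Cyclic Order).

**(i)** If $h=0$ and $f$ is quadratic, then $\tau_\epsilon\le9\kappa(n\Delta/\epsilon)^2$. If the instance is also $\mu$-dominated, each sweep multiplies $q$ by at most $1-\mu^2/(9\kappa n)$.

**(ii)** If $h=0$ and $f$ is arbitrary, the same holds with $49\kappa^2$ in place of $9\kappa$.

**(iii)** If $|g(x)-g(y)|\le\ell\|x-y\|_1$ for all $x,y$, then for any $f$ and $h$,

$$\tau_\epsilon\le16n^2\Delta\big(2\kappa^2\Delta+F(x^0)^2\ell^2/\theta\big)/\epsilon^2.$$

### 5.3 Lower Bounds

We begin with an example that shows the mechanism.

**Proposition 5.6** (A Two-Dimensional Example). Let $n=2$, $\theta=1$, $c_1=c_2=0$ and $x^0=(0,\delta/2)$. Consider

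$$\min_{x\in[0,2]^2}\ \frac{1-\delta(x_1+x_2)}{1+(|x_1-x_2|-\frac12-\delta)_+}.$$

For every $T$ and all sufficiently small $\delta>0$, we have $\bar gF(x^0)\le3$, and the cyclic iterates satisfy $\mathcal R(x^t)\ge1/8$ for all $t\le T$.

**Remarks.** Here the coordinate that has just been updated always has a long jump available, so selecting it twice would escape. The main theorem shows that no such change of order works in general.

**Theorem 5.7** (Every Prescribed Order). There are absolute constants $a_0,\mu_0>0$ with the following property. Let $n\ge3$, $\theta>0$, $\kappa\ge3000$, $\Delta>0$ and $0<\mu\le\mu_0$. Let $(i_t)$ be any prescribed order, and put

$$T=\lfloor a_0\min\{\kappa,n\}(n/\mu)^2\rfloor.$$

There is a $\mu$-dominated instance of (1) with $h=0$, quadratic $f$, $c_i=\kappa\theta$ for all $i$, and $q(x^0)=\Delta$, on which

$$q(x^t)\ge0.9\,\Delta\qquad\text{and}\qquad\mathcal R(x^t)\ge\frac{\Delta}{2n\theta}\qquad\text{for all }t\le T.$$

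For the cyclic order and $n\ge6$, the same holds with $T=\lfloor a_0\kappa(n/\mu)^2\rfloor$.

**Corollary 5.8** (Worst-Case Complexity). Consider instances with $h=0$ and quadratic $f$. Let $n\ge6$, $\kappa\ge3000$, $\epsilon\le\mu_0\Delta/2$ and $\mu\le\mu_0$. The worst-case iteration counts are as follows, with absolute implied constants.

| Rule | To reach $\Gamma\le\epsilon$ | To halve $q$ under $\mu$-dominance |
|---|---|---|
| Random (in expectation) | $O(n\Delta/\epsilon)$ | $O(n/\mu)$ |
| Cyclic | $\Theta(\kappa(n\Delta/\epsilon)^2)$ | $\Theta(\kappa(n/\mu)^2)$ |
| Any prescribed order | $\Omega(\min\{\kappa,n\}(n\Delta/\epsilon)^2)$ | $\Omega(\min\{\kappa,n\}(n/\mu)^2)$ |

**Remarks.** **(i)** Letting $\mu\to0$ in Theorem 5.7 shows that no prescribed order has a bound for reaching $\mathcal R\le\epsilon$ in terms of $n,c,\theta,\Delta,\epsilon$. **(ii)** On the hard instance, *every* point with $0.9\Delta\le q\le\Delta$ has $\Gamma\ge0.9\mu\Delta$. Returning another point of similar objective value therefore does not help. **(iii)** Appendix D treats shuffled and adaptive rules and lists what remains open.

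The proof of Theorem 5.7 rests on two lemmas. The first turns the order into a cheap walk in the plane. The second builds a function on which proximal coordinate steps follow this walk.

Fix unit vectors $\nu_1,\nu_2,\nu_3\in\mathbb R^2$ with sum zero. A *typing* gives three *special* coordinates the types $1,2,3$. It gives every other coordinate, called a *helper*, a type $(p,p')$ with distinct $p,p'\in\{1,2,3\}$. For a parameter $\omega\in(0,1]$, each type has a unit vector and a weight:

$$v_j=\nu_j,\quad\omega_j=1,\qquad\qquad v_{(p,p')}=(\nu_{p'}-\nu_p)/\sqrt3,\quad\omega_{(p,p')}=\omega.$$

Let $\alpha_t$ be the type of $i_t$. Let $\mathcal A$ be the set of types in use, so $|\mathcal A|\le9$.

**Lemma 5.9** (An Evasive Walk). Let $n\ge3$ and $\omega\in(0,1]$. For any $i_0,\dots,i_{T-1}$ there are a typing, numbers $\xi_t\in[0,4]$ and a point $u_0\in\{\nu_1,\nu_2,\nu_3\}$ such that the walk $u_{t+1}=u_t+\xi_tv_{\alpha_t}$ satisfies:

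**(a)** $\|u_t\|\le5$ for all $t$;

**(b)** $\langle\nu_j,u_t\rangle\le-\frac12$ whenever $\alpha_t=j\in\{1,2,3\}$;

**(c)** $W\triangleq\sum_t\omega_{\alpha_t}\xi_t^2\le C\,T(\omega/n^2+1/n^3)$, where $C$ is an absolute constant.

For the cyclic order and $n\ge6$, the term $1/n^3$ can be omitted.

**Remarks.** In the hard instance, the jump of special coordinate $j$ is open when $\langle\nu_j,u_t\rangle\ge0$. Since $\sum_j\nu_j=0$, some jump is always open. By (b), it is never that of the selected coordinate.

**Lemma 5.10** (Realizing the Walk). In the setting of Lemma 5.9, let $0<r\le10^{-9}$ and $r^2W\le10^{-3}$. There are a function $\varphi:\mathbb R^{\mathcal A}\to[0,1]$ and points $z^0,\dots,z^T$ with the following properties, where

$$\psi_\alpha(z,\zeta)\triangleq\varphi(z+\zeta e_\alpha)-\varphi(z)+\tfrac{\omega_\alpha}{2}\zeta^2.$$

**(a)** $\min\varphi=0$, and $\varphi=1$ outside a compact set. Moreover, $\varphi$ is the minimum of five functions with $1500$-Lipschitz gradients.

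**(b)** $0.42\le\varphi(z^t)\le0.43$ for $t\le T$. For $t<T$, the function $\psi_{\alpha_t}(z^t,\cdot)$ has a unique minimizer $\zeta_t$, and $z^{t+1}=z^t+\zeta_te_{\alpha_t}$.

**(c)** If $\varphi(z)\le\frac12$, then $\min_{\alpha,\zeta}\psi_\alpha(z,\zeta)\le-\frac{4r}9\varphi(z)$.

**(d)** For each $t\le T$, some $j\in\{1,2,3\}$ satisfies $\psi_j(z^t,\frac89)<\min_{|\zeta|\le1/2}\psi_j(z^t,\zeta)$.

# Appendix

Appendices A, B and C contain the proofs for Sections 5.1, 5.2 and 5.3. Appendix D contains further discussion.

## A Proofs for Section 5.1

### A.1 Proof of Lemma 5.3

Let $F(x)\le F(x^0)$ and $y=x+\eta e_i$. By (A-ii),

$$\mathcal M_i(x,\eta)\ge g(y)(F(y)-F(x))+\tfrac\theta2\eta^2,\qquad F(y)\le\mathcal K_i(x,\eta)=F(x)+\frac{\mathcal M_i(x,\eta)}{g(y)}.$$

Hence $\mathcal M_i(x,\eta)\le0$ implies

$$F(y)\le F(x),\qquad g(y)\le\bar g,\qquad\tfrac\theta2\eta^2\le q(x)-q(y),\qquad\mathcal K_i(x,\eta)\le F(x)+\frac{\mathcal M_i(x,\eta)}{\bar g}.\tag{2}$$

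The step $\bar\eta$ of either method has $\mathcal M_i(x,\bar\eta)\le0$, which gives the bound by the step length.

For PCD, the last inequality in (2) at $\eta=\bar\eta$ gives the bound by $\gamma_i$. For FCD, use $\mathcal K_i(x,\bar\eta)\le\mathcal K_i(x,\eta)$ and take the infimum of that inequality over all $\eta$ with $\mathcal M_i(x,\eta)\le0$. ∎

## B Proofs for Section 5.2

### B.1 Proof of Proposition 5.4

Lemma 5.3 gives

$$\mathbb E[q(x^t)-q(x^{t+1})\mid x^0,\dots,x^t]\ge\max\{\Gamma(x^t)/n,\ \tfrac\theta2\mathcal R(x^t)\}.$$

The total decrease of $q$ is at most $\Delta$. Summing up to either hitting time proves the first two claims. Substituting $\Gamma\ge\mu q$ proves the third. ∎

### B.2 Proof of Theorem 5.5

The point $x+d$ is a convex combination of the points $x+\operatorname{sign}(d_i)\|d\|_1e_i$. Therefore (A-ii) gives

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac c2\|d\|_1^2.\tag{3}$$

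For convex $f$, (3) implies $\|\nabla f(x+d)-\nabla f(x)\|_\infty\le c\|d\|_1$ (Nesterov, 2018, Theorem 2.1.5).

Consider a sweep that starts at $x$ and decreases $q$ by $S$. Write $q=q(x)$ and $\lambda=F(x)$. Fix $j$, let $x'=x+d$ be the iterate at which $j$ is selected, and put $\lambda'=F(x')$. Then $d_j=0$, and Lemma 5.3 gives

$$\|d\|_1^2\le n\|d\|^2\le2nS/\theta,\qquad\gamma_j(x')\le S,\qquad\bar g(\lambda-\lambda')\le S.$$

Take any $\eta$ with $\mathcal M_j(x,\eta)\le0$, and put $y=x+\eta e_j$. By (2), $\eta^2\le2q/\theta$ and $g(y)\le\bar g$. Also

$$-\mathcal M_j(x,\eta)\le S+\mathcal M_j(x',\eta)-\mathcal M_j(x,\eta).\tag{4}$$

**(i)** Let $h=0$. Put $\phi=f-\lambda'g$ and $e(x)=\mathcal J_j(x,\eta)-f(x+\eta e_j)$. Then

$$\mathcal M_j(x',\eta)-\mathcal M_j(x,\eta)=\phi(y+d)-\phi(y)+(\lambda-\lambda')g(y)+e(x')-e(x).\tag{5}$$

Since $\phi=g\,(F-\lambda')$, we have $\inf\phi\ge-\bar g(\lambda'-\inf F)$ and $\phi(y)\le\bar g(\lambda-\lambda')$. Thus $\phi(y)-\inf\phi\le q$.

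Choose $w\in\nabla f(y)-\lambda'\partial g(y)$. By (3) and the convexity of $g$,

$$\phi(y+d')\le\phi(y)+\langle w,d'\rangle+\tfrac c2\|d'\|_1^2\qquad\text{for all }d'.$$

Minimizing along each coordinate shows $\|w\|_\infty^2\le2cq$. Taking $d'=d$ then gives

$$\phi(y+d)-\phi(y)\le2\sqrt{\kappa nqS}+\kappa nS.$$

For quadratic $f$, the function $e$ is constant. Taking the supremum over $\eta$ and $j$ in (4), we obtain

$$\Gamma(x)\le2S+\kappa nS+2\sqrt{\kappa nqS}.\tag{6}$$

By (2), $\Gamma(x)\le q$. If $S<\Gamma(x)^2/(9\kappa nq)$, the right side of (6) would be less than $(\frac29+\frac19+\frac23)\Gamma(x)=\Gamma(x)$. Hence $S\ge\Gamma(x)^2/(9\kappa nq)$. Both claims follow, since $q\le\Delta$ and the decreases sum to at most $\Delta$.

**(ii)** For general $f$, write $f(x+\eta e_j)-f(x)$ as an integral of $\nabla_jf$. This gives

$$|e(x')-e(x)|\le2c\|d\|_1|\eta|\le4\kappa\sqrt{nqS}.$$

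Adding this term to (6) and arguing as before yields $S\ge\Gamma(x)^2/(49\kappa^2nq)$.

**(iii)** For any separable $h$,

$$\mathcal M_j(x,\eta)=\nabla_jf(x)\eta+\tfrac{c_j+\theta}2\eta^2+h_j(x_j+\eta)-h_j(x_j)-\lambda(g(y)-g(x)).$$

Since $x'_j=x_j$, the difference in (4) is at most $c\|d\|_1|\eta|+2\lambda'\ell\|d\|_1+S$. Using $S\le q$, we get

$$\Gamma(x)\le4\kappa\sqrt{nqS}+2F(x^0)\ell\sqrt{2nS/\theta}.$$

Thus $\Gamma(x)^2\le16nS(2\kappa^2\Delta+F(x^0)^2\ell^2/\theta)$. Summing over sweeps finishes the proof. ∎

## C Proofs for Section 5.3

### C.1 Proof of Proposition 5.6

On the box, $g\le5/2$ and $F\le1$. We show by induction that each of the first $T$ steps equals $\delta$. Implied constants below may depend on $T$.

By the induction hypothesis, both coordinates of $x=x^t$ are $O(\delta)$, and $\lambda=F(x)=1-O(\delta^2)$. For a coordinate $i$, put $u=x_i-x_{3-i}$. Then $u=-\delta/2$ for the selected coordinate and $u=\delta/2$ for the other one.

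A feasible $\eta$ has $u+\eta\ge-x_{3-i}>-\frac12$. So for $\lambda'\in\{\lambda,\lambda-\delta^2/2\}$,

$$\mathcal J_i(x,\eta)-\lambda'g(x+\eta e_i)=\lambda-\lambda'-\delta\eta+\tfrac12\eta^2+\min\{0,\,-\lambda'(u+\eta-\tfrac12-\delta)\}.$$

The first branch has the unique minimizer $\eta=\delta$, with value $\lambda-\lambda'-\delta^2/2$. The second branch is minimized at the feasible point $\eta=\lambda'+\delta$, with value $-u+O(\delta^2)$.

For the selected coordinate, the second branch is positive. Taking $\lambda'=\lambda$ shows that PCD steps by $\delta$. Taking $\lambda'=\lambda-\delta^2/2$ shows that $\mathcal K_i\ge\lambda'$ with equality only at $\eta=\delta$, so FCD does the same.

For the other coordinate, the second branch attains $-\delta/2+O(\delta^2)$. The same two choices of $\lambda'$ show that every minimizer of either subproblem has $g(x+\eta e_i)>1$, and hence $\eta>\frac12$. Therefore $\mathcal R(x)\ge1/8$. ∎

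### C.2 Proof of Lemma 5.9

**The walk.** Fix any typing. Place a token on the special coordinate whose first occurrence is latest, or on one that never occurs. Let $u_0$ be the vector of this coordinate.

Suppose the holder $p$ occurs at time $s$. The other two special coordinates have then already occurred. Call them $p'$ and $p''$, so that their last occurrences satisfy $s'<s''<s$. Pass the token to $p'$. We call this a *handover* at time $s$ with *window* $[s',s)$.

The holder is always a least recently selected special coordinate. This has two consequences.

1. The coordinate $p$ does not occur in the window, and $p'$ occurs there only at time $s'$.
2. Every time lies in at most two windows. Indeed, let $s_1<s_2<\cdots$ be the handover times. Distinct special coordinates occur at $s_k$ and $s_{k+1}$. So just after $s_{k+1}$, both non-holders have occurred at time $s_k$ or later. All subsequent windows therefore start at $s_k$ or later.

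Each handover assigns amounts to times in its window:

- If type $(p,p')$ occurs $N\ge1$ times in the window, assign $\sqrt3/N$ to each occurrence. The *cost* is $3\omega/N$.
- Otherwise, assign $2$ to $s'$ and $1$ to $s''$. The cost is $5$.

In both cases the total displacement is $\nu_{p'}-\nu_p$, because $2\nu_{p'}+\nu_{p''}=\nu_{p'}-\nu_p$.

Let $\xi_t$ be the total amount assigned to $t$. By consequence 2, $\xi_t\le4$ and $W$ is at most twice the total cost.

**(a)** Let $p(t)$ be the holder after all handovers at times at most $t$. The displacements of these handovers telescope. Hence $u_t$ equals $\nu_{p(t)}$ plus the partial displacements of the handovers with $s'<t<s$. There are at most two of these, and each has norm at most $2$.

**(b)** Suppose $\alpha_t=j$ is special. Then $p(t)\ne j$, so $\langle\nu_j,\nu_{p(t)}\rangle=-\frac12$.

For a handover with $s'<t<s$, consequence 1 forces $j=p''$, and so $t\le s''$. Its partial displacement is either a multiple of $\nu_{p'}-\nu_p$ or equal to $2\nu_{p'}$. The inner products of these with $\nu_j$ are $0$ and $-1$. This proves (b).

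**(c)** Choose the set of special coordinates uniformly at random. Choose the helper types independently and uniformly from the six possibilities.

Fix a time $s$. List the distinct coordinates that have occurred since the previous occurrence of $i_s$ (or since the start), most recent first. This list does not depend on the typing.

A handover at $s$ requires the special set to consist of $i_s$, the $k$-th entry of the list, and an earlier entry, for some $2\le k\le n-1$. For given $k$, this has probability at most $(k-1)/\binom n3$.

The window then contains exactly $k-2$ distinct helpers. Given the special set, the number $N'\le N$ of these having type $(p,p')$ is $\mathrm{Bin}(k-2,\frac16)$, and $N'=0$ exactly when $N=0$. So the cost is at most

$$\frac{6\omega}{N'+1}+5\cdot\mathbf 1[N'=0].$$

Since $\mathbb E[1/(N'+1)]\le6/(k-1)$, the expected cost at time $s$ is at most

$$\binom n3^{-1}\sum_{k=2}^{n-1}\Big(36\omega+5(k-1)(5/6)^{k-2}\Big)\le\binom n3^{-1}(36\omega n+180).$$

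Summing over $s$ and using $\binom n3\ge n^3/27$ shows that some typing satisfies (c).

**The cyclic order.** For $n\ge6$, place the special types $1,2,3$ in this order around the cycle, with at least $\lfloor n/3\rfloor-1\ge n/8$ helpers between consecutive ones. Give the helpers between $p-1$ and $p$ the type $(p,p+1)$, with indices modulo $3$.

Every handover passes the token from some $p$ to $p+1$ and has $N\ge n/8$. There are at most $8T/n$ handovers. Hence $W\le384\,\omega T/n^2$. ∎

### C.3 Proof of Lemma 5.10

Define the linear map $V:\mathbb R^{\mathcal A}\to\mathbb R^2$ by $Ve_\alpha=v_\alpha$. Then $\|V\|\le3$, and $\|V^Tw\|^2\ge\sum_j\langle\nu_j,w\rangle^2=\frac32\|w\|^2$. Let $\Pi$ be the orthogonal projection onto $\ker V$.

**Step 1: the path.** Proximal steps on a smooth function cannot shrink abruptly, so we first smooth the amounts $\xi_t$.

Fix a type $\alpha$, and let $\xi^{(1)},\dots,\xi^{(K)}$ be the amounts at its occurrences. With $\beta=1/300$, define

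$$\eta^{(0)}=1,\qquad\eta^{(k)}=(1-\beta)\xi^{(k)}+\beta\eta^{(k-1)}\in(0,4].$$

Telescoping and the convexity of the square give, respectively,

$$\Big|\sum_{l=1}^k(\xi^{(l)}-\eta^{(l)})\Big|=\frac{\beta|\eta^{(k)}-1|}{1-\beta}\le\frac3{299},\qquad\sum_{k=0}^K(\eta^{(k)})^2\le2+\sum_{k=1}^K(\xi^{(k)})^2.\tag{7}$$

If $t$ is the $k$-th occurrence of $\alpha$, put $\zeta_t=r\eta^{(k)}$. Let $z^0=re_p$, where $u_0=\nu_p$, and let $z^{t+1}=z^t+\zeta_te_{\alpha_t}$.

By (7), $\|Vz^t-ru_t\|\le27r/299<r/8$. Lemma 5.9 now gives

$$\|Vz^t\|\le6r,\qquad\langle\nu_j,Vz^t\rangle\le-3r/8\quad\text{if }\alpha_t=j\in\{1,2,3\}.\tag{8}$$

**Step 2: a separable function that generates the path.** Let $y_0<\dots<y_K$ be the values taken by $z^t_\alpha$. Put $y_{-1}=y_0-2r$ and $y_{K+1}=y_K+r\eta^{(K)}$.

Let $b_\alpha'$ be the continuous piecewise linear function with these knots that vanishes outside $(y_{-1},y_{K+1})$ and satisfies

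$$b_\alpha'(y_k)=-\omega_\alpha r\eta^{(k)}\qquad(0\le k\le K).$$

Normalize $b_\alpha(+\infty)=0$, and set $b(z)=\sum_\alpha b_\alpha(z_\alpha)$.

Between the knots, the slopes of $b_\alpha'$ are $-\omega_\alpha/2$, then $\omega_\alpha(\eta^{(k-1)}/\eta^{(k)}-1)$ for $1\le k\le K$, and finally $\omega_\alpha$. All of them lie in $(-\omega_\alpha,299]$. Thus $\nabla b$ is $299$-Lipschitz, and

$$\zeta\mapsto b(z^t+\zeta e_{\alpha_t})+\tfrac{\omega_{\alpha_t}}2\zeta^2\quad\text{is strictly convex with minimizer }\zeta_t.\tag{9}$$

Integrating $b'_\alpha$ gives $0\le b_\alpha\le2\omega_\alpha r^2\sum_{k=0}^K(\eta^{(k)})^2$. Together with (7), this yields

$$0\le b\le2r^2(W+18)\le0.004,\qquad|\partial_\alpha b|\le4r,\qquad\|\nabla b\|\le12r.\tag{10}$$

**Step 3: three wells.** Put $\sigma=\frac89$, $D=\frac49-\frac1{50}+\frac{2r}9$ and $\varrho=\max_t\|z^t\|$. Let

$$\chi(s)=\begin{cases}0,&s\le0.01,\\25(s-0.01)^2,&0.01\le s\le0.03,\\s-0.02,&s\ge0.03.\end{cases}$$

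This function is convex and continuously differentiable, and $\chi(s)\ge s-0.02$. For $j=1,2,3$, define

$$\begin{aligned}
\tilde b(z)&=b(z)+(\|\Pi z\|-\varrho)_+^2,\\
B(z)&=D+\tilde b(z)+(\|Vz\|-0.01)_+^2,\\
E_j(z)&=\tilde b(z-\sigma e_j)+4\|Vz-\nu_j\|^2,\qquad H_j=\chi\circ E_j,\\
\varphi&=\min\{B,H_1,H_2,H_3,1\}.
\end{aligned}$$

The shift by $\sigma e_j$ makes the gain of a jump of length $\sigma$ independent of $b$. Precisely, expanding the squares gives, for all $z$ and $\zeta$,

$$E_j(z+(\sigma+\zeta)e_j)+\tfrac12(\sigma+\zeta)^2=\tilde b(z+\zeta e_j)+\tfrac49-\sigma\langle\nu_j,Vz\rangle+\tfrac12\zeta^2+4\|Vz+\zeta\nu_j\|^2.\tag{11}$$

**Proof of (a).** The functions $B$ and $H_j$ are nonnegative and coercive, so $\varphi=1$ outside a compact set. Choose $z'$ with $\Pi z'=0$ and $Vz'=\nu_1/9$. Then $E_1(z'+\sigma e_1)=b(z')\le0.004$, so $\min\varphi=0$.

The gradients of $B$ and $E_j$ are Lipschitz with constant $299+2+72=373$. Since $E_j\ge0$, we have $\|\nabla E_j\|^2\le746E_j$. Along any line, the second derivative of $H_j$ is therefore almost everywhere at most $373+50\cdot746\cdot0.03<1500$ in absolute value.

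**Proof of (b).** By (8) and (10), $H_j(z^t)>1$ and

$$\varphi(z^t)=B(z^t)=D+b(z^t)\in[0.42,0.43].$$

Write $z=z^t$ and $\alpha=\alpha_t$. We examine each branch of $\varphi$ on the line $z+\mathbb Re_\alpha$, with the proximal term added.

We have $B\ge D+b$, with equality at $z^t$ and $z^{t+1}$. By (9), the branch $B$ has the unique minimizer $\zeta_t$, with value at most $\varphi(z)$. It remains to show that the other branches stay strictly above $\varphi(z)$. This is clear for the constant branch.

If $\alpha\ne j$, the line $\mathbb Rv_\alpha$ is at distance at least $\frac12$ from $\nu_j$. So $H_j\ge4(\frac12-6r)^2-0.02>0.9$ on the whole search line.

If $\alpha=j$, then (8), (10) and (11) show that the value of the branch $H_j$ at the step $\sigma+\zeta$ is at least

$$b(z)-4r|\zeta|+\tfrac12\zeta^2+\tfrac49-\tfrac1{50}+\tfrac r3\ \ge\ \varphi(z)+\tfrac r9-8r^2\ >\ \varphi(z).$$

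**Proof of (c).** *Case 1: $\varphi(z)=B(z)$ and $\|Vz\|\le0.02$.* Choose $j$ with $\langle\nu_j,Vz\rangle\ge\frac12\|Vz\|$. Then $\sigma\langle\nu_j,Vz\rangle\ge4\|Vz\|^2$.

Also $E_j(z+\sigma e_j)\ge4(\frac19-0.02)^2>0.03$, so $H_j=E_j-0.02$ at this point. Now (11) with $\zeta=0$ gives

$$H_j(z+\sigma e_j)+\tfrac12\sigma^2\le\tilde b(z)+\tfrac49-\tfrac1{50}\le B(z)-\tfrac{2r}9.$$

Therefore

$$\psi_j(z,\sigma)\le-\tfrac{2r}9\le-\tfrac{4r}9\varphi(z).\tag{12}$$

In the remaining cases, let $\Phi$ be a branch that is active at $z$. We will show $\|\nabla\Phi(z)\|^2\ge10^{-4}\varphi(z)$. This suffices, because a short step along the largest partial derivative then gives

$$\min_{\alpha,\zeta}\psi_\alpha(z,\zeta)\le-\frac{\|\nabla\Phi(z)\|^2}{9\cdot2\cdot1501}\le-\tfrac{4r}9\varphi(z).$$

Note that the gradient of a function of $\Pi z$ is orthogonal to the gradient of a function of $Vz$.

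*Case 2: $\Phi=B$ and $\|Vz\|>0.02$.* Then $\|\nabla B(z)\|\ge2(\|Vz\|-0.01)-12r\ge0.01$.

*Case 3: $\Phi=H_j$.* If $E_j(z)\le0.01$, then $\varphi(z)=0$ and there is nothing to prove. Otherwise, by (10), the sum

$$(\|\Pi(z-\sigma e_j)\|-\varrho)_+^2+4\|Vz-\nu_j\|^2$$

is at least $0.006$. The squared norm of its gradient is at least four times its value. Hence $\|\nabla E_j(z)\|\ge\sqrt{0.024}-12r\ge0.1$. Since $\chi'(s)^2\ge\chi(s)$ whenever $\chi(s)\le1$, we get $\|\nabla H_j(z)\|^2\ge\varphi(z)/100$.

**Proof of (d).** Case 1 applies at $z^t$, so (12) gives a $j$ with $\psi_j(z^t,\sigma)\le-2r/9$.

For $|\zeta|\le\frac12$ we have $\|V(z^t+\zeta e_j)\|\le\frac12+6r$. So $H_1,H_2,H_3$ all exceed $0.9$ at $z^t+\zeta e_j$. Using $B\ge D+b$ and (10), we obtain

$$\psi_j(z^t,\zeta)\ge\min_{\zeta'}\big(\tfrac12\zeta'^2-4r|\zeta'|\big)=-8r^2>-2r/9.\qquad∎$$

### C.4 Proof of Theorem 5.7

We first take $\theta=1$ and rescale at the end. Put $\omega=3000/\kappa$ and $r=3\mu$, with $\mu_0\le10^{-9}/3$. Apply Lemma 5.9 to the given order. If $a_0$ is small enough, either stated value of $T$ gives $r^2W\le10^{-3}$. Take $\varphi$ and $(z^t)$ from Lemma 5.10.

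**The instance.** Define a surjective linear map $A:\mathbb R^n\to\mathbb R^{\mathcal A}$ by

$$(Ax)_\alpha=\omega_\alpha^{-1/2}\sum_{i\text{ of type }\alpha}x_i.$$

Choose $x^0$ with $Ax^0=z^0$. Let $Q(z)=\frac\kappa2\sum_\alpha\omega_\alpha z_\alpha^2$. For a large number $\Lambda\ge2$, set $h=0$ and

$$f=\Lambda+Q,\qquad g=f\cdot(1-\varphi/\Lambda),$$

where all functions are evaluated at $z=Ax$. Then $f,g>0$, and $f$ is a convex quadratic with $\partial^2f/\partial x_i^2=\kappa=c_i$.

To check that $g$ is convex, write

$$g=\Lambda+(Q-\varphi)-Q\varphi/\Lambda.$$

As a function of $z$, $Q$ is $3000$-strongly convex. By Lemma 5.10(a), $Q-\varphi$ is $1500$-strongly convex.

Since $Q\ge0$, the product $Q\varphi$ is a minimum of five functions with locally Lipschitz gradients. It equals $Q$ outside a compact set. Hence $\frac{L}{2}\|z\|^2-Q\varphi$ is convex for some finite $L$ independent of $\Lambda$. So $g$ is convex once $\Lambda\ge L/1500$.

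The objective is $F=\Lambda/(\Lambda-\varphi)$, and $\inf F=1$. The initial sublevel set is $A^{-1}(Z)$, where $Z=\{z:\varphi(z)\le\varphi(z^0)\}$ is compact and independent of $\Lambda$. Thus $\bar g$ is finite, $\bar g/\Lambda\to1$ as $\Lambda\to\infty$, and

$$q=\frac{\bar g\,\varphi}{\Lambda-\varphi}=(1+o(1))\,\varphi\qquad\text{uniformly on }Z.\tag{13}$$

**Dominance.** A step $\eta$ in a coordinate $i$ of type $\alpha$ moves $z$ to $y=z+\zeta e_\alpha$, where $\eta=\sqrt{\omega_\alpha}\,\zeta$. The quadratic model of $f$ is exact, so $\mathcal J_i=f(y)+\frac{\omega_\alpha}2\zeta^2$. It follows that

$$\mathcal M_i=\frac{\omega_\alpha}2\zeta^2+\frac{f(y)}{\Lambda-\varphi(z)}\big(\varphi(y)-\varphi(z)\big),\qquad\Lambda(\mathcal K_i-F(x))=\frac{\Lambda}{g(y)}\mathcal M_i.\tag{14}$$

The factor $f(y)/(\Lambda-\varphi(z))$ is at least $1$. So $\mathcal M_i\le\psi_\alpha(z,\zeta)$ whenever $\psi_\alpha(z,\zeta)\le0$. For large $\Lambda$, Lemma 5.10(c) and (13) give

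$$\Gamma\ge\tfrac{4r}9\varphi\ge\tfrac r3q=\mu q\qquad\text{on }A^{-1}(Z).$$

**The iterates.** Let $z\in Z$. By (14), every step that is at least as good as the zero step has $y\in Z$. Both subproblems therefore have minimizers, and all minimizers lead to points of $Z$.

As $\Lambda\to\infty$, both functions in (14) converge to $\psi_\alpha(z,\zeta)$, uniformly on bounded sets.

We claim that $Ax^t\to z^t$ for each $t\le T$, whatever the tie-breaking. Suppose this holds for some $t<T$. By compactness and uniform convergence, every limit point of the step taken at time $t$ minimizes $\psi_{\alpha_t}(z^t,\cdot)$. By Lemma 5.10(b) it equals $\zeta_t$, which proves the claim for $t+1$.

Since $T$ is finite, we can fix $\Lambda$ so large that the following hold for all $t\le T$:

- $q(x^0)\le\frac12$ and $q(x^t)\ge0.9\,q(x^0)$, by (13) and Lemma 5.10(b).
- Some special coordinate $i$ has $\operatorname{dist}(0,\mathcal P_i(x^t))\ge\frac12$, by the strict inequality in Lemma 5.10(d).

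**Rescaling.** Let $s=\Delta/q(x^0)\ge2\Delta$. Replace $f(x)$ and $g(x)$ by $sf(x\sqrt{\theta/s})$ and $sg(x\sqrt{\theta/s})$, and multiply $x^0$ by $\sqrt{s/\theta}$. Use the proximal parameter $\theta$ and $c_i=\kappa\theta$.

This multiplies $q$ and $\Gamma$ by $s$, and all steps by $\sqrt{s/\theta}$. The new instance is $\mu$-dominated with $q(x^0)=\Delta$. Its iterates satisfy $q(x^t)\ge0.9\Delta$ and $\mathcal R(x^t)\ge s/(4n\theta)\ge\Delta/(2n\theta)$. ∎

### C.5 Proof of Corollary 5.8

The upper bounds follow from Proposition 5.4 and Theorem 5.5(i). The lower bounds in the last column follow from Theorem 5.7. For the middle column, apply Theorem 5.7 with $\mu=2\epsilon/\Delta$. Then $\Gamma(x^t)\ge0.9\mu\Delta>\epsilon$ for all $t\le T$. ∎

## D Additional Discussions

### D.1 Shuffling Once versus Reshuffling

Suppose a fresh uniform permutation is drawn for every sweep. The first coordinate of each sweep is uniform, so on a $\mu$-dominated instance each sweep multiplies $\mathbb E[q]$ by at most $1-\mu/n$. Hence $O(n^2/\mu)$ iterations halve the expected error.

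Now suppose one uniform permutation is drawn and reused. Take the instance of Theorem 5.7 for the order $1,2,3,1,2,3,\dots$, with $\kappa\ge3000$ and small $\mu$. Add $n-3$ coordinates on which $f$ and $g$ do not depend; these never move. With probability $1/6$, the permutation lists $1,2,3$ in this order. Then $q\ge0.9\Delta$ for $\Omega(n/\mu^2)$ iterations.

The two shuffling schemes therefore differ in the exponent of $1/\mu$.

### D.2 Adaptive Rules

The lower bound relies on the order being prescribed and on every selected update being performed. Consider instead sweeping cyclically and skipping each update with $\gamma_i\le\epsilon$. By Lemma 5.3, at most $\Delta/\epsilon$ updates are performed, and $n$ consecutive skips certify $\Gamma\le\epsilon$. This deterministic rule examines at most $n(1+\Delta/\epsilon)$ coordinates.

### D.3 The Role of $h$, and Differences of Convex Functions

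For the cyclic order with $n=6$, each type in our construction contains one coordinate, so $f$ is separable. Moving it into $h$ makes $c=0$ and leaves the subproblems unchanged. Since $\kappa$ in the construction is arbitrary, the cyclic order has no bound on $\tau_\epsilon$ in terms of $n,c,\theta,\Delta,\epsilon$ when $h$ is unrestricted. An extra hypothesis, such as the one in Theorem 5.5(iii), is therefore necessary.

Next, $\varphi=Q-(Q-\varphi)$ is a difference of convex functions. For this decomposition, $\psi_\alpha$ is, up to an additive constant, the non-convex subproblem of Yuan (2021). Lemmas 5.9 and 5.10 thus give the corresponding lower bounds for that method.

### D.4 What Remains Open

For general prescribed orders with $n<\kappa$, our bounds differ by a factor of order $\kappa/n$. For non-quadratic $f$, the upper bound has one further factor $\kappa$. The lower bound for general orders does not cover $\kappa<3000$, a constant we have not optimized. Under dominance, it concerns a constant-factor reduction of the error; we do not prove that the additional factor $\log(1/\epsilon)$ in the linear rate is necessary.
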